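# A Skorokhod Representation and a Normal Form for Coercive Convex Functions with Ample Domains

Claude

*Autonomous unpublished manuscript*

Let $f_\nu$ and $f$ be closed convex functions on a separable Banach space. Suppose that at each height their level sets lie in a common weakly compact set, and that their domains are ample, for instance that each contains an infinite-dimensional affine subspace. We prove that $f_\nu$ epi-converges to $f$ for the weak topology if and only if invertible changes of variables $T_\nu$, tending weakly to the identity, make $f_\nu\circ T_\nu$ converge uniformly to $f$. When the minimizers are unique, $f_\nu\circ T_\nu$ can be made equal to $f$ up to a constant. This follows from a normal form, continuous in a parameter, which reduces every such function with a unique minimizer to the squared norm of $\ell_2$. When the level sets lie in common norm-compact sets, we obtain a corresponding characterization of Mosco convergence by homeomorphisms of the whole space that tend uniformly to the identity.

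## 1. Introduction

An approximation scheme for a minimization problem usually supplies pointwise convergence of the objectives. Convergence of optimal values is governed instead by convergence of epigraphs, in particular by the $\tau$-convergence of Mosco [2]. Salinetti and Wets [1] traced the difference between the two to equi-lower semicontinuity, and their analysis was extended to nonconvex functions in [3].

Many important sequences lack this property. In homogenization, the energies $\int W(\nu y,\nabla u)\,dy$ have both a pointwise limit and a $\tau$-limit, and the second is in general smaller [4, 5]. To observe the $\tau$-limit at $u$ one has to replace $u$ by a recovery sequence $u_\nu$. The definition provides these sequences one point at a time, and they reproduce the energy only asymptotically.

We show that recovery sequences can be assembled into invertible changes of variables which reproduce the energy exactly:

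$$f_\nu(T_\nu x)=f(x)+c_\nu\quad(x\in\operatorname{dom}f),\qquad c_\nu\to0. \tag{1.1}$$

The maps $T_\nu$ are weak homeomorphisms between level sets, and they tend weakly to the identity. The hypotheses are that the space is separable, the sequence is equi-coercive, the domains are ample in the sense of Section 2, and the minimizers are unique. Without uniqueness, (1.1) holds with a uniformly small error. Conversely, either representation implies equi-coercivity and weak epi-convergence (Theorem 2). Within this class, then, a failure of pointwise convergence is an effect of the choice of coordinates.

Theorem 3 gives the version for the norm topology, under norm-compactness of level sets. Theorem 4 connects (1.1) with the question that motivates [1], the convergence of optimal values under all linear perturbations. Section 7 shows that ampleness and uniqueness cannot simply be omitted, and gives a pointwise representation in two cases without them. Theorems 2–4 rest on Theorem 1, a global Morse lemma with parameters that requires neither smoothness nor strict convexity.

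Formula (1.1) is a counterpart of Skorokhod's representation of weakly convergent probability measures [6]. Theorem 1 corresponds to the simultaneous version of Blackwell and Dubins [7]. In variational convergence, the closest work I know is that of Champion and De Pascale [8] and Degiovanni and Marzocchi [9]. They use convexity to choose recovery sequences continuously over compact sets, and deduce convergence of minimax values. These constructions are neither invertible nor exact.

On the topological side, Keller's theorem identifies a single infinite-dimensional level set with the Hilbert cube (see [10]), and Toruńczyk and West [11] study when a family of Hilbert cubes is trivial. Here all levels must be matched at once. Dijkstra and van Mill [12] achieved this for the supremum norm and the $\ell_p$ norms, by a homeomorphism of $R^{\mathbf N}$. Our proof borrows two ideas. The map (3.2) is a form of the best-approximation coordinates that Kadec and Klee used for strictly convex norms [10, 13]. The passage to the limit in Section 4 is modelled on Brown's theorem on inverse limits [14]. Radial corrections in finite dimension allow us to combine them without changing the values of the function.

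Throughout, $E$ is a separable real Banach space, and $\rightharpoonup$ denotes weak convergence. *Closed* means proper and lower semicontinuous. We write $\operatorname{lev}_t f=\{f\le t\}$, and $f^*$ is the conjugate of $f$. The index $\mu$ runs through a subsequence of $\mathbf N$.

## 2. Convergence, Changes of Variables and Coordinates

We say that $f_\nu$ *$\sigma$-converges* to $f$, and write $f_\nu\to^\sigma f$, if

(i) for each $x$ there are $x_\nu\rightharpoonup x$ with $\limsup f_\nu(x_\nu)\le f(x)$;

(ii) $x_\mu\rightharpoonup x$ implies $\liminf f_\mu(x_\mu)\ge f(x)$.

This is sequential epi-convergence, or $\Gamma$-convergence, for the weak topology. If the sequences in (i) can be chosen norm convergent, we have *$\tau$-convergence*, written $f_\nu\to^\tau f$. A family of functions is *equi-coercive* if, for each $t$, their level sets at height $t$ lie in one weakly compact set.

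A convex set $D\subset E$ is *ample* if there are no $\ell_1,\dots,\ell_k\in E^*$ and constant $C$ such that

$$\|x\|\le C\bigl(1+|\ell_1(x)|+\dots+|\ell_k(x)|\bigr)\qquad(x\in D). \tag{2.1}$$

A convex set containing an infinite-dimensional affine subspace is ample, because it contains a line on which all the $\ell_i$ are constant. A convex cone containing a weakly null sequence of unit vectors is also ample. An example is the positive cone of $L^p(0,1)$, $1<p<\infty$.

Let $\mathscr F$ be the class of closed convex functions on $E$ with weakly compact level sets and ample domain. If $E$ is reflexive and infinite-dimensional, $\mathscr F$ contains every continuous convex function with bounded level sets.

A *change of variables from $f$ to $g$* is a bijection $T:\operatorname{dom}f\to\operatorname{dom}g$ such that, for the weak topologies, $T$ is continuous on each level set of $f$ and $T^{-1}$ is continuous on each level set of $g$. Changes of variables $T_\nu$ from $f$ to $f_\nu$ *tend to the identity* if

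$$\sup_{x\in\operatorname{lev}_tf}|\ell(T_\nu x-x)|\to0\qquad\text{for all }\ell\in E^*,\ t\ge\min f .$$

**Lemma 1.** *Suppose that $f,f_\nu\in\mathscr F$, that $\{f_\nu\}$ is equi-coercive and that $f_\nu\to^\sigma f$. Then $\min f_\nu\to\min f$. If $z$ is the only minimizer of $f$ and $z_\nu$ minimizes $f_\nu$, then $z_\nu\rightharpoonup z$.*

*Proof.* By (i), $\limsup\min f_\nu\le\min f$. Hence minimizers $z_\nu$ stay in a weakly compact set. If $z_\mu\rightharpoonup x$, then (ii) gives $f(x)\le\liminf\min f_\mu$. Both assertions follow. ∎

**Lemma 2.** *Given countably many ample convex sets $D_n$, there is a bounded sequence $\{\ell_k\}$ in $E^*$ which separates points and is such that each $P_k=(\ell_1,\dots,\ell_k)$ maps each $D_n$ onto $R^k$.*

*Proof.* A convex subset of $R^k$ on which no nonzero linear form is bounded above is all of $R^k$. It therefore suffices to arrange that no nontrivial finite combination of the $\ell_i$ is bounded above on any $D_n$.

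Take a separating sequence $\{e_k^*\}$ in the unit ball of $E^*$ in which every term occurs infinitely often. Suppose that $\ell_1,\dots,\ell_{k-1}$ have been chosen, and consider the closed sets

$$A_{n,m}=\Bigl\{\ell\in E^*\Bigm|\ell(x)\le m\Bigl(1+\sum_{i<k}|\ell_i(x)|\Bigr)\text{ for all }x\in D_n\Bigr\}.$$

If $A_{n,m}$ contained a ball with center $\ell$ and radius $r>0$, we would have
$$r\|x\|\le m\Bigl(1+\sum_{i<k}|\ell_i(x)|\Bigr)+|\ell(x)|$$
on $D_n$, contrary to ampleness. By Baire's theorem there is $\ell_k$ with $\|\ell_k-e_k^*\|<1/k$ such that neither $\ell_k$ nor $-\ell_k$ lies in any $A_{n,m}$. Then no combination of $\ell_1,\dots,\ell_k$ with nonzero last coefficient is bounded above on any $D_n$.

Finally, if all $\ell_k$ vanish at $x$, so do all $e_k^*$, and $x=0$. ∎

We call the $\ell_k$ *coordinates adapted* to the $D_n$. On a weakly compact set, the weak topology is that of coordinatewise convergence, and so is metrizable. For $f\in\mathscr F$ and coordinates adapted to $\operatorname{dom}f$, define the *marginals*

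$$f^{[k]}(\xi)=\min\{f(x)\mid P_kx=\xi\},\qquad \xi\in R^k .$$

The minimum is attained by weak compactness. The marginals are finite convex functions, and

$$f^{[k]}(\xi)=\min_s f^{[k+1]}(\xi,s). \tag{2.2}$$

**Lemma 3.** *Suppose that $f,f_\nu\in\mathscr F$ and that the coordinates are adapted to their domains.*

(a) *A point $\xi\in R^{\mathbf N}$ is the coordinate sequence of a point of $\operatorname{lev}_tf$ if and only if $f^{[k]}(\xi_1,\dots,\xi_k)\le t$ for all $k$.*

(b) *If $\{f_\nu\}$ is equi-coercive and $f_\nu\to^\sigma f$, then for each $k$, $f_\nu^{[k]}\to f^{[k]}$ uniformly on compact sets.*

*Proof.* (a) Necessity is clear. Conversely, the sets $\{x\in\operatorname{lev}_tf\mid P_kx=(\xi_1,\dots,\xi_k)\}$ are nonempty, weakly compact and decreasing, so they have a common point.

(b) Apply (i) at a point that realizes $f^{[k]}(\xi)$. This gives $\xi_\nu\to\xi$ with $\limsup f_\nu^{[k]}(\xi_\nu)\le f^{[k]}(\xi)$.

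If $\xi_\mu\to\xi$ and $f_\mu^{[k]}(\xi_\mu)\le t$, the points realizing these values have a weakly convergent subsequence. Its limit $x$ satisfies $P_kx=\xi$ and $f(x)\le t$. Thus $f_\nu^{[k]}\to^\tau f^{[k]}$.

For closed convex functions on $R^k$ with a finite limit, $\tau$-convergence, pointwise convergence and uniform convergence on compact sets coincide [1, Corollaries 2C, 3B; 15, Theorem 7.17]. ∎

## 3. Families of Convex Functions on $R^k$

Fix a compact metric space $\Lambda$. Let $\mathscr U_k$ consist of the continuous functions $\varphi:\Lambda\times R^k\to R$ which are convex in the second variable and satisfy

$$\varphi(\lambda,0)=0<\varphi(\lambda,x)\qquad(x\ne0).$$

By compactness and convexity there is $c>0$ with $\varphi(\lambda,x)\ge c|x|$ for $|x|\ge1$. The level sets of $\varphi$ in $\Lambda\times R^k$ are therefore compact.

All maps in this section and the next preserve $\lambda$. For two points with the same $\lambda$, we write $|z-z'|$ for the Euclidean distance between their remaining components.

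An *equivalence from $\varphi$ to $\psi$* is a homeomorphism $h$ of $\Lambda\times R^k$ with $\psi\circ h=\varphi$. A continuous bijection satisfying this identity is proper, and hence is an equivalence.

On every ray from the origin, a function in $\mathscr U_k$ increases strictly and continuously from $0$ to $+\infty$. For $\varphi,\psi\in\mathscr U_k$ we may thus define $R_{\varphi,\psi}(\lambda,x)=(\lambda,y)$, where $y$ is the point of the ray through $x$ with $\psi(\lambda,y)=\varphi(\lambda,x)$. For $x=0$ we put $y=0$.

**Lemma 4.** *The map $R_{\varphi,\psi}$ is an equivalence from $\varphi$ to $\psi$. If $\varphi_j,\psi_j\in\mathscr U_k$ both converge to $\varphi\in\mathscr U_k$ uniformly on compact sets, then $R_{\varphi_j,\psi_j}$ converges to the identity uniformly on compact sets.*

*Proof.* The map is bijective, with inverse $R_{\psi,\varphi}$. Suppose, more generally, that $\varphi_j\to\varphi$ and $\psi_j\to\psi$ uniformly on compact sets, and that $(\lambda_j,x_j)\to(\lambda,x)$. Put $(\lambda_j,y_j)=R_{\varphi_j,\psi_j}(\lambda_j,x_j)$.

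For large $j$ the $\psi_j$ have a common positive lower bound on $\Lambda\times\{|y|=1\}$, so the $y_j$ are bounded. Every cluster point $y$ satisfies $\psi(\lambda,y)=\varphi(\lambda,x)$. If $x=0$, this forces $y=0$. If $x\neq0$, then $y$ lies on the ray through $x$. In both cases $(\lambda_j,y_j)\to R_{\varphi,\psi}(\lambda,x)$.

Taking constant sequences of functions gives continuity. Taking $\psi=\varphi$ gives the second assertion. ∎

Let $\pi:\Lambda\times R^{k+1}\to\Lambda\times R^k$ delete the last coordinate. For $\varphi\in\mathscr U_{k+1}$ set

$$\varphi'(\lambda,x)=\min_s\varphi(\lambda,x,s),\qquad \hat\varphi(\lambda,x,s)=\varphi'(\lambda,x)+s^2. \tag{3.1}$$

The minimum is attained, and the minimizers are bounded when $x$ is bounded. Hence $\varphi'\in\mathscr U_k$ and $\hat\varphi\in\mathscr U_{k+1}$.

The next lemma splits off one square. The values of the function are preserved exactly, while the first $k$ coordinates are disturbed as little as we wish.

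**Lemma 5.** *For every $\varphi\in\mathscr U_{k+1}$ there are equivalences $A_j$ from $\varphi$ to $\hat\varphi$ such that $\pi A_j\to\pi$ uniformly on each level set of $\varphi$.*

*Proof.* Put $\varphi_j=\varphi+s^2/j$. Then $\varphi_j\to\varphi$ and $\hat\varphi_j\to\hat\varphi$ uniformly on compact sets, and $\hat\varphi_j\ge\hat\varphi$.

The function $\varphi_j(\lambda,x,\cdot)$ is strictly convex. Its minimizer $m_j(\lambda,x)$ is unique and locally bounded, hence continuous. Define

$$S_j(\lambda,x,s)=\Bigl(\lambda,\ x,\ \operatorname{sgn}\bigl(s-m_j(\lambda,x)\bigr)\sqrt{\varphi_j(\lambda,x,s)-\varphi_j'(\lambda,x)}\Bigr). \tag{3.2}$$

This map is continuous, since the root vanishes wherever the sign changes. For fixed $(\lambda,x)$, its last component is an increasing bijection of $R$. Also $\hat\varphi_j\circ S_j=\varphi_j$. So $S_j$ is an equivalence from $\varphi_j$ to $\hat\varphi_j$, and $\pi S_j=\pi$.

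It follows that

$$A_j=R_{\hat\varphi_j,\hat\varphi}\circ S_j\circ R_{\varphi,\varphi_j}$$

is an equivalence from $\varphi$ to $\hat\varphi$. The map $S_j\circ R_{\varphi,\varphi_j}$ sends $\operatorname{lev}_t\varphi$ into the fixed compact set $\operatorname{lev}_t\hat\varphi$. By Lemma 4, both radial factors tend to the identity uniformly on the sets where they are applied. Since $\pi S_j=\pi$, the assertion follows. ∎

## 4. The Normal Form

A family $\{f_\lambda,\lambda\in\Lambda\}$ is *$\sigma$-continuous* if $\lambda_\nu\to\lambda$ implies $f_{\lambda_\nu}\to^\sigma f_\lambda$.

**Theorem 1.** *Suppose that $\Lambda$ is a compact metric space and that $\{f_\lambda,\lambda\in\Lambda\}\subset\mathscr F$ is equi-coercive and $\sigma$-continuous. Suppose that each $f_\lambda$ has a unique minimizer, and that there are at most countably many distinct sets among the $\operatorname{dom}f_\lambda$. Then there are bijections $U_\lambda:\operatorname{dom}f_\lambda\to\ell_2$ such that*

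$$f_\lambda(x)=\min f_\lambda+\|U_\lambda x\|^2 , \tag{4.1}$$

*and, for every $t\ge0$, the map $(\lambda,x)\mapsto(\lambda,U_\lambda x)$ is a homeomorphism of*

$$K_t=\{(\lambda,x)\mid f_\lambda(x)\le\min f_\lambda+t\}\quad\text{onto}\quad B_t=\Lambda\times\{\xi\in\ell_2\mid\|\xi\|^2\le t\},$$

*where $E$ and $\ell_2$ carry their weak topologies.*

*Proof.* By Lemma 1, the minimal value is a continuous function of $\lambda$, and the minimizer $z_\lambda$ is a weakly continuous one. Replacing $f_\lambda$ by $f_\lambda(z_\lambda+\cdot)-\min f_\lambda$ therefore preserves equi-coercivity and $\sigma$-continuity. So we may assume that $f_\lambda(0)=0<f_\lambda(x)$ for $x\ne0$. Lemma 2 supplies coordinates adapted to the original domains, and hence to their translates.

Put $\varphi_k(\lambda,\xi)=f_\lambda^{[k]}(\xi)$ and $q_k(\lambda,\xi)=|\xi|^2$ for $\xi\in R^k$. By Lemma 3(b), $\varphi_k$ is continuous. It is positive for $\xi\ne0$, because the minimum defining it is attained. Thus $\varphi_k\in\mathscr U_k$, and $\varphi_{k+1}'=\varphi_k$ by (2.2).

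Let $\pi_k$ retain $\lambda$ and the first $k$ coordinates. By Lemma 3(a) and equi-coercivity we may make the following identifications of topological spaces:

$$K_t=\{z\in\Lambda\times R^{\mathbf N}\mid\varphi_k(\pi_kz)\le t\text{ for all }k\},$$

$$B_t=\{z\in\Lambda\times R^{\mathbf N}\mid q_k(\pi_kz)\le t\text{ for all }k\}.$$

We construct equivalences $h_k$ from $\varphi_k$ to $q_k$ such that

$$\begin{aligned}|\pi_kh_{k+1}-h_k\pi_k|&\le2^{-k}&&\text{on }\operatorname{lev}_k\varphi_{k+1},\\ |\pi_kh_{k+1}^{-1}-h_k^{-1}\pi_k|&\le2^{-k}&&\text{on }\operatorname{lev}_kq_{k+1}.\end{aligned} \tag{4.2}$$

Start with $h_1=R_{\varphi_1,q_1}$. Given $h_k$, apply Lemma 5 to $\varphi_{k+1}$ and set

$$h_{k+1}=(h_k\times\mathrm{id}_R)\circ A_j .$$

For every $j$ this is an equivalence from $\varphi_{k+1}$ to $q_{k+1}$. Let $z\in\operatorname{lev}_k\varphi_{k+1}$. The first quantity in (4.2), evaluated at $z$, and the second, evaluated at $h_{k+1}z$, are respectively

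$$|h_k(\pi_kA_jz)-h_k(\pi_kz)|\qquad\text{and}\qquad|\pi_kz-\pi_kA_jz|.$$

Both $\pi_kA_jz$ and $\pi_kz$ lie in the compact set $\operatorname{lev}_k\varphi_k$, on which $h_k$ is uniformly continuous. So (4.2) holds when $j$ is large.

Projections map level sets into level sets of the same height. We may therefore sum (4.2) to obtain, for $k\ge m\ge t$,

$$\begin{aligned}|\pi_mh_k-h_m\pi_m|&\le2^{1-m}&&\text{on }\operatorname{lev}_t\varphi_k,\\ |\pi_mh_k^{-1}-h_m^{-1}\pi_m|&\le2^{1-m}&&\text{on }\operatorname{lev}_tq_k.\end{aligned} \tag{4.3}$$

Consequently, for each $i$, the limits

$$\pi_iUz=\lim_k\pi_ih_k\pi_kz,\qquad \pi_iVw=\lim_k\pi_ih_k^{-1}\pi_kw$$

exist uniformly for $z\in K_t$ and $w\in B_t$. They define maps $U$ and $V$ which do not depend on $t$ and are continuous on $K_t$ and $B_t$, respectively.

For $z\in K_t$ and $k\ge i$ we have

$$q_i(\pi_ih_k\pi_kz)\le q_k(h_k\pi_kz)=\varphi_k(\pi_kz)\le t .$$

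Hence $U(K_t)\subset B_t$. In the same way, $V(B_t)\subset K_t$.

To see that $V$ inverts $U$, evaluate the second line of (4.3) at $h_k\pi_kz$:

$$|\pi_mz-h_m^{-1}(\pi_mh_k\pi_kz)|\le2^{1-m}.$$

Let $k\to\infty$. By continuity of $h_m^{-1}$,

$$|\pi_mz-h_m^{-1}(\pi_mUz)|\le2^{1-m}.$$

Now apply $\pi_i$ and let $m\to\infty$. This gives $\pi_iz=\pi_iVUz$ for all $i$, so $VU$ is the identity. The first line of (4.3) shows likewise that $UV$ is the identity.

Thus $U$ is a homeomorphism of $K_t$ onto $B_t$. Write $U(\lambda,x)=(\lambda,U_\lambda x)$. Since $U(K_t)=B_t$ for every $t\ge0$ and $U$ is injective, (4.1) follows. ∎

**Corollary 1A.** *Suppose that $f,g\in\mathscr F$, possibly on different spaces, have unique minimizers and equal minimal values. Then $f=g\circ T$ for some change of variables $T$.*

**Corollary 1B.** *Suppose that $Y$ is an infinite-dimensional separable Banach space. Then there is a norm-preserving bijection of $Y^*$ onto $\ell_2$ which is a weak\*-to-weak homeomorphism on bounded sets.*

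*Proof.* Let $\{u_k\}$ be dense in the unit ball of $Y$. The linear injection $Jy=(2^{-k}y(u_k))_k$ of $Y^*$ into $\ell_2$ is weak\*-to-norm continuous on bounded sets. Put $f(Jy)=\|y\|^2$, and $f=+\infty$ off the range of $J$. Then $f\in\mathscr F$, and Theorem 1 applies with $\Lambda$ a single point. ∎

For $Y=\ell_1$, Corollary 1B is contained in [12].

## 5. Epi-Convergence and Changes of Variables

**Theorem 2.** *Suppose that $f,f_\nu\in\mathscr F$. The following are equivalent:*

(a) *$\{f_\nu\}$ is equi-coercive and $f_\nu\to^\sigma f$;*

(b) *there are changes of variables $T_\nu$ from $f$ to $f_\nu$, tending to the identity, such that $f_\nu\circ T_\nu\to f$ uniformly on $\operatorname{dom}f$.*

*If $f$ and all the $f_\nu$ have unique minimizers, these conditions are also equivalent to*

(c) *there are changes of variables $T_\nu$ from $f$ to $f_\nu$, tending to the identity, and constants $c_\nu\to0$, such that $f_\nu\circ T_\nu=f+c_\nu$ on $\operatorname{dom}f$.*

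*Proof.* Assume (a), and first suppose that the minimizers are unique. Apply Theorem 1 with $\Lambda=\mathbf N\cup\{\infty\}$ and $f_\infty=f$. Put

$$T_\nu=U_\nu^{-1}\circ U_\infty,\qquad c_\nu=\min f_\nu-\min f .$$

Then $f_\nu\circ T_\nu=f+c_\nu$, and $c_\nu\to0$ by Lemma 1. For $\ell\in E^*$, the function $(\lambda,\xi)\mapsto\ell(U_\lambda^{-1}\xi)$ is continuous on the compact space $B_t$. Hence $T_\nu$ tends to the identity. This proves (c), which implies (b).

Now assume (a) without uniqueness. Take the functionals of Lemma 2 and set $\rho(x)=\sum2^{-k}|\ell_k(x)|$. This norm is weakly continuous on bounded sets, and it metrizes the weak topology on weakly compact sets.

Let $z$ minimize $f$, and put $a=f(z)$. Choose $z_\nu\rightharpoonup z$ with $a_\nu=f_\nu(z_\nu)$ finite and $a_\nu\to a$. For $\epsilon>0$ define

$$f_{\nu,\epsilon}=\max\{f_\nu,\ a_\nu+\epsilon\rho(\cdot-z_\nu)\},\qquad f_\epsilon=\max\{f,\ a+\epsilon\rho(\cdot-z)\}.$$

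These functions have the same domains as before, belong to $\mathscr F$, and satisfy (a). Their unique minimizers are $z_\nu$ and $z$.

Fix $t\ge1+\sup a_\nu$. Let $M>0$ bound $\rho(\cdot-z_\nu)$ on $\operatorname{lev}_tf_\nu$ for all $\nu$, and also $\rho(\cdot-z)$ on $\operatorname{lev}_tf$. If $t<f_\nu(x)<\infty$, convexity places

$$z_\nu+\frac{t-a_\nu}{f_\nu(x)-a_\nu}(x-z_\nu)$$

in $\operatorname{lev}_tf_\nu$. Hence $\rho(x-z_\nu)\le M(f_\nu(x)-a_\nu)$. When $\epsilon M\le1$, the function $f_\nu$ is therefore unchanged outside $\operatorname{lev}_tf_\nu$. The same holds for $f$. On the respective domains we obtain

$$0\le f_{\nu,\epsilon}-f_\nu\le a_\nu-\min f_\nu+\epsilon M,\qquad 0\le f_\epsilon-f\le\epsilon M. \tag{5.1}$$

The first part of the proof gives changes of variables $T_{\nu,\epsilon}$ from $f_\epsilon$ to $f_{\nu,\epsilon}$. By (5.1) they are also changes of variables from $f$ to $f_\nu$, they tend to the identity, and

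$$\limsup_\nu\ \sup_{\operatorname{dom}f}|f_\nu\circ T_{\nu,\epsilon}-f|\le2\epsilon M .$$

Choose $j(\nu)\to\infty$ so slowly that, for large $\nu$, the map $T_\nu=T_{\nu,1/j(\nu)}$ satisfies

$$\sup_{\operatorname{dom}f}|f_\nu\circ T_\nu-f|\le\frac{3M}{j(\nu)},\qquad \sup_{x\in\operatorname{lev}_{j(\nu)}f}\rho(T_\nu x-x)\le\frac1{j(\nu)} .$$

For $x$ in a fixed level set of $f$, the differences $T_\nu x-x$ stay in a weakly compact set. So $T_\nu$ tends to the identity, and (b) holds.

Finally assume (b). For $x\in\operatorname{dom}f$ the points $T_\nu x$ verify (i), and for other $x$ there is nothing to prove.

Suppose that $y_\mu\in\operatorname{lev}_tf_\mu$. Then $x_\mu=T_\mu^{-1}y_\mu$ eventually lies in $\operatorname{lev}_{t+1}f$, and

$$y_\mu-x_\mu\rightharpoonup0,\qquad f_\mu(y_\mu)-f(x_\mu)\to0 .$$

Weak lower semicontinuity of $f$ now gives (ii). Moreover, $\{y_\mu\}$ has a weakly convergent subsequence. Since each $\operatorname{lev}_tf_\nu$ is weakly compact, the Eberlein–Šmulian theorem gives equi-coercivity. ∎

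In particular, (b) holds for every equi-coercive $\tau$-convergent sequence in $\mathscr F$ whose limit is in $\mathscr F$. Under uniform convexity, $\tau$-convergence itself can be read off from the $T_\nu$.

**Corollary 2A.** *Suppose that $f,f_\nu\in\mathscr F$ satisfy (a). Suppose also that for every $t$ and $\epsilon>0$ there is $\delta>0$ such that*

$$g\Bigl(\frac{x+y}2\Bigr)\le\frac{g(x)+g(y)}2-\delta \tag{5.2}$$

*whenever $g\in\{f,f_1,f_2,\dots\}$, $x,y\in\operatorname{lev}_tg$ and $\|x-y\|\ge\epsilon$. Let $T_\nu$ be as in (c). Then $f_\nu\to^\tau f$ if and only if $\|T_\nu x-x\|\to0$ for all $x\in\operatorname{dom}f$. If the functions are finite, each $T_\nu$ is a homeomorphism of $E$ for the norm topology.*

*Proof.* By (5.2) the minimizers are unique, so (c) is available. Norm convergence of the $T_\nu x$ clearly gives $\tau$-convergence.

Conversely, let $x\in\operatorname{dom}f$, and let $x_\nu\to x$ in norm with $f_\nu(x_\nu)\to f(x)$. The midpoints of $x_\nu$ and $T_\nu x$ converge weakly to $x$. By (ii) and (5.2), $\|T_\nu x-x_\nu\|\to0$.

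If the functions are finite, they are continuous. So $x_j\to x$ implies $T_\nu x_j\rightharpoonup T_\nu x$ and $f_\nu(T_\nu x_j)\to f_\nu(T_\nu x)$. The same midpoint argument gives $T_\nu x_j\to T_\nu x$ in norm. It applies equally to $T_\nu^{-1}$. ∎

For the next theorem we need one result from infinite-dimensional topology.

**Extension theorem.** *There is an absolute constant $C$ with the following property. If $E$ is infinite-dimensional, $K\subset E$ is compact, and $h:K\to E$ is a continuous injection with $\|hx-x\|<\delta$ on $K$, then $h$ extends to a homeomorphism $H$ of $E$ with $\|Hx-x\|\le C\delta$ on $E$.*

This is the controlled unknotting theorem of Anderson and McCharen [16], applied to the straight-line homotopy and the cover by open balls of radius $\delta$. It applies because $E$ is homeomorphic to $\ell_2$ and its compact subsets are $Z$-sets [10].

**Theorem 3.** *Suppose that $f,f_\nu$ are closed convex functions on $E$ with norm-compact level sets and ample domains. The following are equivalent:*

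(a) *$\bigcup_\nu\operatorname{lev}_tf_\nu$ is relatively norm-compact for every $t$, and $f_\nu\to^\tau f$;*

(b) *there are homeomorphisms $H_\nu$ of $E$ with $\sup_{x\in E}\|H_\nu x-x\|\to0$ such that, for every $t$,*

$$\min\{f_\nu\circ H_\nu,t\}\to\min\{f,t\}\qquad\text{uniformly on }E .$$

*In that case $f_\nu\circ H_\nu\to f$ pointwise on $E$. If moreover all minimizers are unique, the $H_\nu$ can be chosen so that*

$$\min\{f_\nu\circ H_\nu-c_\nu,\ t_\nu\}=\min\{f,\ t_\nu\}\qquad\text{on }E, \tag{5.3}$$

*where $c_\nu=\min f_\nu-\min f\to0$ and $t_\nu\to\infty$.*

*Proof.* Ampleness implies that $E$ is infinite-dimensional. Assume (a). Take $T_\nu$ from Theorem 2(b), and put $\delta_\nu=\sup_{\operatorname{dom}f}|f_\nu\circ T_\nu-f|$.

The weak and norm topologies agree on norm-compact sets. So on each level set of $f$, the maps $T_\nu$ are norm continuous and tend to the identity uniformly in norm. The convergence remains uniform on $\operatorname{lev}_{t_\nu}f$ if $t_\nu\to\infty$ slowly enough. Extend the restriction of $T_\nu$ to this set to a homeomorphism $H_\nu$, by the extension theorem.

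The set $H_\nu(\operatorname{lev}_{t_\nu}f)$ contains $\operatorname{lev}_{t_\nu-\delta_\nu}f_\nu$. Since $H_\nu$ is injective, $f(x)>t_\nu$ implies $f_\nu(H_\nu x)>t_\nu-\delta_\nu$. For $t\le t_\nu$, the two truncations in (b) therefore differ by at most $\delta_\nu$. Starting from Theorem 2(c) instead, the same argument gives (5.3).

Conversely, assume (b). The points $H_\nu x$ form a norm-convergent recovery sequence for $x$. If $y_\mu\in\operatorname{lev}_tf_\mu$, then $x_\mu=H_\mu^{-1}y_\mu$ eventually lies in the compact set $\operatorname{lev}_{t+1}f$. Also $\|x_\mu-y_\mu\|\to0$ and $f(x_\mu)-f_\mu(y_\mu)\to0$. Condition (ii) and relative compactness follow as in Theorem 2. ∎

**Corollary 3A.** *Suppose that $\Omega\subset R^d$ is bounded, open and nonempty, and that $1<p<\infty$. Let $W(y,\xi)$ be measurable and periodic in $y$ and convex in $\xi$, with $\alpha|\xi|^p\le W(y,\xi)\le\beta|\xi|^p$ and $\alpha>0$. Let $W_{\rm hom}$ be its homogenized integrand. Put*

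$$F_\nu(u)=\int_\Omega W(\nu y,\nabla u)\,dy,\qquad F(u)=\int_\Omega W_{\rm hom}(\nabla u)\,dy$$

*on $W_0^{1,p}(\Omega)$, and $+\infty$ elsewhere in $L^p(\Omega)$. Then there are homeomorphisms $H_\nu$ of $L^p(\Omega)$, tending uniformly to the identity, and numbers $t_\nu\to\infty$, such that $F_\nu(H_\nu u)=F(u)$ whenever either side is at most $t_\nu$.*

*Proof.* The $F_\nu$ $\Gamma$-converge to $F$ in $L^p$, and $W_{\rm hom}$ obeys the same bounds as $W$ [4, 5]. Together with Rellich's theorem, this gives condition (a) of Theorem 3. Each functional has the unique minimizer $0$, with value $0$. Now use (5.3). ∎

## 6. Convergence of Optimal Values and of Conjugates

The number $-f_\nu^*(y)$ is the optimal value of the problem with objective $f_\nu-y$. Convergence of these values for every $y$ is the property singled out in the introduction of [1]. Its relation to weak epi-convergence belongs to the known duality theory of $\Gamma$-convergence (see [17] for recent results). We include the argument in the form needed here.

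**Theorem 4.** *Suppose that $E$ is reflexive, that $f,f_\nu\in\mathscr F$, and that $f^*$ is finite everywhere. Then $f_\nu^*\to f^*$ pointwise if and only if condition (b) of Theorem 2 holds. If all minimizers are unique, this is equivalent to condition (c).*

*Proof.* We show that pointwise convergence of the conjugates is equivalent to condition (a) of Theorem 2.

Suppose that $f_\nu^*\to f^*$. The closed convex symmetric sets

$$\{y\in E^*\mid f_\nu^*(\pm y)\le m\text{ for all }\nu\ge m\},\qquad m\in\mathbf N,$$

cover $E^*$. One of them contains a ball about the origin. So $f_\nu\ge r\|\cdot\|-m$ for some $r>0$ and all $\nu\ge m$, and the sequence is equi-coercive. Condition (ii) follows from $f_\mu(x_\mu)\ge y(x_\mu)-f_\mu^*(y)$ and $f^{**}=f$.

Choose adapted coordinates. The conjugate of $f_\nu^{[k]}$ is $a\mapsto f_\nu^*(\sum_{i\le k}a_i\ell_i)$, and it converges pointwise to the finite conjugate of $f^{[k]}$. By [15, Theorems 7.17, 11.34], $f_\nu^{[k]}\to f^{[k]}$ pointwise.

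Given $x\in\operatorname{dom}f$, we can therefore choose $k(\nu)\to\infty$ and points $x_\nu$ with $P_{k(\nu)}x_\nu=P_{k(\nu)}x$ and $\limsup f_\nu(x_\nu)\le f(x)$. By equi-coercivity, $x_\nu\rightharpoonup x$. This is (i).

Conversely, assume (a) and fix $y\in E^*$. By (i), $\limsup\inf(f_\nu-y)\le\inf(f-y)$. The reverse inequality follows from (ii) and equi-coercivity, once we exclude sequences with

$$f_\mu(x_\mu)-y(x_\mu)\le\beta,\qquad f_\mu(x_\mu)\to\infty .$$

Suppose there is such a sequence. Enlarge $\beta$ so that the first inequality also holds at minimizers $z_\mu$ of $f_\mu$. It then holds on the segments $[z_\mu,x_\mu]$.

Fix $s>\min f$. For large $\mu$, the segment contains a point $w_\mu$ with $f_\mu(w_\mu)=s$, and then $y(w_\mu)\ge s-\beta$. A weak subsequential limit $w$ satisfies $f(w)\le s$ and $y(w)\ge s-\beta$. Hence $f^*(2y)\ge s-2\beta$. As $s$ is arbitrary, this contradicts the finiteness of $f^*$. ∎

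The representation also controls minimax values, and it does so for nonconvex perturbations.

**Corollary 2B.** *Suppose that $T_\nu$ is as in Theorem 2(b), and that $G:E\to R$ is weakly sequentially continuous and bounded below. Then for every nonempty family $\mathscr S$ of nonempty subsets of $\operatorname{dom}f$,*

$$\inf_{A\in\mathscr S}\ \sup_{T_\nu A}\,(f_\nu+G)\ \to\ \inf_{A\in\mathscr S}\ \sup_A\,(f+G).$$

*Proof.* By weak compactness, $G\circ T_\nu\to G$ uniformly on each level set of $f$. Fix $t$. Outside a sufficiently high level set, both $(f_\nu+G)\circ T_\nu$ and $f+G$ exceed $t$ for large $\nu$. So the truncations of these functions at height $t$ are uniformly close on $\operatorname{dom}f$. The minimax values truncated at $t$ therefore converge, and $t$ is arbitrary. ∎

## 7. The Role of the Hypotheses and Arbitrary Constraints

In the following examples $E=\ell_2$. Each sequence is equi-coercive and $\tau$-convergent.

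*Uniqueness cannot be omitted from Theorem 2(c).* Take $f=(\|x\|-1)^+$ and $f_\nu=f+\|x\|^2/\nu$. A bijection satisfying (1.1) would map the unit ball to a point.

*Ampleness cannot be omitted from Theorem 2(b), either for the $f_\nu$ or for $f$.* Let $f_\nu$ equal $\|x\|^2$ on the span of the first $\nu$ basis vectors and $+\infty$ elsewhere. The limit is $\|x\|^2$, and the unit ball admits no continuous injection into $\operatorname{dom}f_\nu$. For $f_\nu=\|x\|^2+\nu(\|x\|-1)^+$, the limit is bounded on its domain, while the $f_\nu$ are unbounded on theirs.

*Condition (5.2) cannot be omitted from Corollary 2A.* Take $f=\|x\|^2$ and

$$f_\nu(x)=\sum_{i\ne\nu}x_i^2+\frac{x_\nu^2}{\nu}+\bigl((|x_\nu|-1)^+\bigr)^2 .$$

Let $T_\nu$ be any maps as in Theorem 2(b), and fix $x$. Since $f_\nu(x+e_\nu)\to\|x\|^2$, the points $w_\nu=T_\nu^{-1}(x+e_\nu)$ satisfy $w_\nu\rightharpoonup x$ and $\|w_\nu\|\to\|x\|$. So $w_\nu\to x$ in norm, while $\|T_\nu w_\nu-w_\nu\|\to1$.

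The sets $O_\nu=\{w\mid\|T_\nu w-w\|>1/2\}$ are open, because $T_\nu$ is norm-to-weak continuous. We have just seen that $\bigcup_{\nu\ge n}O_\nu$ is dense for every $n$. By Baire's theorem, $T_\nu w$ fails to converge in norm to $w$ for a residual set of $w$.

Without ampleness, a pointwise representation survives in the following two cases. Neither equi-coercivity nor uniqueness of minimizers is required.

**Theorem 5.** *Suppose that $f,f_\nu$ are closed convex functions and $f_\nu\to^\tau f$.*

(a) *If $f$ has norm-compact level sets and every $\operatorname{dom}f_\nu$ is infinite-dimensional, there are homeomorphisms $H_\nu$ of $E$, tending uniformly to the identity, with $f_\nu\circ H_\nu\to f$ pointwise.*

(b) *If $E=R^d$, there are $C^\infty$ diffeomorphisms $H_\nu$, tending to the identity with all derivatives uniformly on compact sets, with $f_\nu\circ H_\nu\to f$ pointwise.*

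*Proof.* In both cases $H_\nu x\to x$, so (ii) will give $\liminf f_\nu(H_\nu x)\ge f(x)$. Only the upper bound on $\operatorname{dom}f$ has to be arranged.

(a) Fix a positive integer $j>\min f$, and put $K=\operatorname{lev}_jf$. Cover $K$ by finitely many open balls $B_i$ of radius $1/j$ centered in $K$. Let $\{\theta_i\}$ be a subordinate partition of unity on $K$, and let $v_i$ minimize $f$ on $K\cap\overline{B_i}$. Take norm-convergent recovery sequences $v_i^\nu$ for the $v_i$. For large $\nu$, the map $Sx=\sum\theta_i(x)v_i^\nu$ satisfies

$$\|Sx-x\|\le3/j,\qquad f_\nu(Sx)\le f(x)+1/j\qquad(x\in K).$$

We now make $S$ injective. Let $L$ be the span of the $v_i^\nu$. Choose a bounded closed convex infinite-dimensional set $D$ on which $f_\nu$ is bounded above. The intersection of a high level set with a ball centered in $\operatorname{dom}f_\nu$ will do.

The set $D-D$ is absorbing in its infinite-dimensional span. So we can choose inductively $w_k,w_k'\in D$ and $\ell_k\in E^*$ with $\ell_k|_L=0$ and $\ell_k(w_m-w_m')=\delta_{km}$. Let $a_k:K\to[0,1]$ be continuous functions separating points, and put

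$$e(x)=\sum_k2^{-k}\bigl(a_k(x)w_k+(1-a_k(x))w_k'\bigr)\in D,\qquad h=(1-\epsilon)S+\epsilon e .$$

Since $\ell_k(hx-hx')=\epsilon2^{-k}(a_k(x)-a_k(x'))$, the map $h$ is injective. For small $\epsilon>0$ it satisfies $\|hx-x\|<4/j$ and $f_\nu(hx)\le f(x)+2/j$ on $K$. Extend $h$ by the extension theorem, and let $j=j(\nu)$ tend slowly to infinity.

(b) After a translation, $0$ lies in the relative interior of $\operatorname{dom}f$. Let $Q$ be the orthogonal projection onto $L=\operatorname{span}\operatorname{dom}f$. Fix a large $j$, and put $r=1-1/j$ and $K=\{x\in\operatorname{lev}_jf\mid|x|\le j\}$. The set $rK$ is a compact subset of the relative interior of $\operatorname{dom}f$, where $f|_L$ is continuous.

Take the multilinear hat functions of a fine grid in $L$, and smooth them by an even mollifier of small support. This yields finitely many points $v_i\in\operatorname{dom}f$ and nonnegative functions $\theta_i\in C_c^\infty(L)$ such that, on $rK$,

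$$\sum\theta_i(x)=1,\qquad\sum\theta_i(x)v_i=x,\qquad\sum\theta_i(x)f(v_i)\le f(x)+1/j .$$

With recovery sequences $v_i^\nu\to v_i$, put

$$Hx=rx+\sum_i\theta_i(rQx)(v_i^\nu-v_i).$$

As $\nu\to\infty$, the sum tends to zero uniformly with all its derivatives. So $H$ is a diffeomorphism for large $\nu$. For $x\in K$ we have $Hx=\sum\theta_i(rx)v_i^\nu$. Hence, for large $\nu$ and all $x\in K$,

$$f_\nu(Hx)\le f(rx)+2/j\le rf(x)+(f(0)+2)/j .$$

Again let $j=j(\nu)$ tend slowly to infinity. ∎
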